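# A Sharp Threshold between d-Separation and σ-Separation in Continuous-Time Feedback Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery needs a rule that turns a graph into conditional independences. For the trajectories of a feedback system there are two candidates: d-separation, which is valid in discrete time, and the weaker σ-separation, which is valid even for instantaneous feedback. It has remained open whether σ-separation is ever needed in continuous time when all interactions are Lipschitz and none is instantaneous. We show that it is, and we locate the threshold. Say that a system has order $\beta$ if a bounded change of the input of a mechanism produces a proportional $\beta$-Hölder change of its output. Differential equations have order $1$, and fractional differential equations have their usual order. For $\beta>1/2$, d-separation is sound and complete on every graph, whatever the noise distribution. For every $\beta<1/2$, it fails on a graph with four nodes. Moreover, if every feedback edge lies on a cycle of length less than $1/\beta$, then some system of order $\beta$ has exactly the independences given by σ-separation.

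## 1 Introduction

Many causal questions concern processes that influence one another over time, as in gene regulation, neural activity and markets. In these settings an observation is a collection of trajectories. A Markov property says which conditional independences among the trajectories follow from the causal graph. It is the basis of constraint-based causal discovery and of graphical rules for identification.

Feedback makes the choice of Markov property delicate. In static nonlinear models with cycles, d-separation can fail [21], and one uses σ-separation instead [8, 6]. The latter gives fewer independences and so distinguishes fewer graphs. In discrete time without instantaneous cycles, the system unrolls into an acyclic one, and d-separation is valid for whole trajectories [7].

It is natural to expect the same in continuous time. However, conditional independence does not survive weak limits, so discretization does not prove it. Boeken and Mooij [4] establish σ-separation for general solvable stochastic differential equations (SDEs), and d-separation for a class with additive Brownian noise. This leaves open whether σ-separation is only a limitation of the proofs. To our knowledge, no Lipschitz system without instantaneous feedback was known to violate d-separation.

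As an example, consider the graph
$$A\to X\rightleftarrows Y\leftarrow B. \tag{1}$$
Two independent inputs drive two coupled processes. Are the inputs still independent once the paths of $X$ and $Y$ are observed? By d-separation they are, while σ-separation makes no claim. Suppose that the processes obey fractional differential equations of order $\alpha$, a standard model of systems with memory [17]. We show that the answer is always yes if $\alpha>1/2$. If $\alpha<1/2$, the inputs can carry fair bits whose parity is revealed by the two paths, while almost nothing is revealed about either bit.

Our main contributions are: (i) we prove the d-separation Markov property for all systems of order greater than $1/2$, with latent variables and arbitrary, possibly degenerate, noise; (ii) we disprove it for every order below $1/2$, by showing that a feedback loop can act as a latent confounder even when all its paths are observed; (iii) we prove matching completeness results. On graphs whose feedback edges are reciprocated, such as (1), this determines the valid independences at every order except $1/2$ itself.

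## 2 Preliminaries and problem formulation

Let $G=(\mathbf V,\mathbf E)$ be a finite directed graph, possibly cyclic, without self-loops. We write $\mathrm{Pa}(v)$ for the parents of $v$, $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$ for its family, and $\mathrm{SCC}(v)$ for its strongly connected component. The set $\mathrm{An}(\mathbf C)$ consists of $\mathbf C$ and its ancestors. Latent variables are nodes that do not occur in the independence statement at hand.

**Definition 2.1 (Separation).** Let $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf V$ be disjoint. Consider a path from $\mathbf A$ to $\mathbf B$ whose colliders all lie in $\mathrm{An}(\mathbf C)$.

1. It is *d-open* if no non-collider lies in $\mathbf C$.
2. It is *σ-open* if each of its edges $v\to w$ with $v\in\mathbf C$ has $w\in\mathrm{SCC}(v)$.

Let $\mathcal I_d(G)$ and $\mathcal I_\sigma(G)$ be the sets of triples $(\mathbf A,\mathbf B,\mathbf C)$ with no d-open path and no σ-open path, respectively.

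Thus $\mathcal I_\sigma(G)\subseteq\mathcal I_d(G)$. In graph (1), the triple $(\{A\},\{B\},\{X,Y\})$ belongs only to the larger set.

Let $\mathcal C=C([0,1],\mathbb R)$. For $x\in\mathcal C^n$, with the maximum norm on $\mathbb R^n$, put
$$\|x\|_t=\sup_{s\le t}|x(s)|,\qquad [x]_{\beta,t}=\sup_{r<s\le t}\frac{|x(s)-x(r)|}{(s-r)^\beta}.$$

**Definition 2.2 (Smoothing map).** Let $0<\beta\le1$. A map $F:\mathcal C^n\to\mathcal C^m$ is *$\beta$-smoothing* with constant $L$ if, for all $x,x'$, the difference $\Delta=F(x)-F(x')$ satisfies
$$\Delta(0)=0,\qquad [\Delta]_{\beta,t}\le L\|x-x'\|_t\quad\text{for all }t\in[0,1].$$

Such a map is Lipschitz and does not anticipate its input. It also has no instantaneous effect: a unit change of the input that starts at time $t$ moves the output by at most $Lh^\beta$ by time $t+h$. The output itself may be arbitrarily rough.

**Definition 2.3 (System of order $\beta$).** A *system of order $\beta$* on $G$ consists of independent noise variables $U_v$, with values in standard Borel spaces, and equations
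$$X_v=\Phi_v(X_{\mathrm{Fa}(v)},U_v)\in\mathcal C,\qquad v\in\mathbf V.$$
Each $\Phi_v$ is measurable. It is $\beta$-smoothing in the paths from $\mathrm{SCC}(v)$, with a constant that may depend on its other arguments. The system is *uniform* if each $\Phi_v$ is $\beta$-smoothing in all its path arguments, with a deterministic constant.

**Example.** Let $I^\alpha f(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$. A *fractional system* of order $\alpha\in(0,1]$ has the form
$$X_v=\zeta_v+I^\alpha\big[b_v(\,\cdot\,,X_{\mathrm{Fa}(v)},U_v)\big],\qquad |b_v(t,x,u)-b_v(t,x',u)|\le L\|x-x'\|_t. \tag{2}$$
Here $\zeta_v$ is a continuous path determined by $U_v$, and $b_v$ is measurable and bounded in $t$. Since $[I^\alpha f]_{\alpha,t}\le2\|f\|_t/\Gamma(\alpha+1)$, this is a uniform system of order $\alpha$. For $\alpha=1$ it covers random differential equations, delay equations and SDEs with additive continuous noise.

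**Lemma 2.4 (Solvability).** *Let $F:\mathcal C^n\times\mathcal C^m\to\mathcal C^n$ be $\beta$-smoothing. For each $z$, the equation $x=F(x,z)$ has a unique solution $H(z)$, which is the limit of the Picard iterates. Moreover, $\|H(z)-H(z')\|_t\le L'\|z-z'\|_t$ for some constant $L'$ and all $t$.*

All proofs are in the appendix. Applying Lemma 2.4 to the components in topological order shows that every subset of the equations has a unique, measurable solution. Hence every system is a simple structural causal model, and σ-separation is sound for it [6, Theorem 6.3].

Let $\mathcal I_\beta(G)$ be the set of triples for which $X_{\mathbf A}\perp\!\!\!\perp X_{\mathbf B}\mid X_{\mathbf C}$ holds in every system of order $\beta$ on $G$. Our problem is to determine this set.

**Remark 1.** The Lipschitz condition is what makes the problem nontrivial, because without it a static loop can be disguised as a differential equation. In graph (1), let $A,B$ be fair signs, let $\xi,\eta$ be standard normal, and start
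$$\dot X=2t\big(\xi+\tfrac12A\sin(Y/t^2)\big),\qquad \dot Y=2t\big(\eta+\tfrac12B\sin(X/t^2)\big)$$
at zero. By contraction in the norm $\sup_t|\cdot|/t^2$, the unique solution is $t^2(x,y)$, where $x=\xi+\frac12A\sin y$ and $y=\eta+\frac12B\sin x$. As in [21], the Jacobian $1-\frac14AB\cos x\cos y$ makes $A$ and $B$ dependent given $(x,y)$. Definition 2.2 excludes this construction.

## 3 Related works

**Static cyclic models.** Spirtes [21] showed that d-separation is valid for linear cyclic models and can fail for nonlinear ones. Forré and Mooij [8] introduced σ-separation and proved its soundness by acyclification; see also [6]. Discovery algorithms exist under both criteria [19, 18].

**Models on path space.** Markov properties based on σ-separation are known for random differential equations [5] and for SDEs [3, 4, 15]. The closest result to ours is the d-separation theorem of Boeken and Mooij [4, Theorem 11] for additive Brownian noise. Lacker, Ramanan and Wu [11] use Girsanov densities to prove a related Markov field property for diffusions. Both arguments use nondegenerate noise in the system. We need no such noise, since we apply a change of measure only to noise that we add ourselves.

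**Secret key agreement.** Two parties with independent private randomness remain independent given any finite public conversation, so they cannot create a secret key [16, 1]. This is also why d-separation holds in discrete time. A key can be created if the public sees only a symmetric function of two private choices, an idea found in keyless cryptography [2] and in Kish's resistor loop [10]. Those schemes assume an anonymous channel or a circuit in equilibrium. Our counterexample uses the same idea, but must produce the equilibrium from public, strictly causal, Lipschitz responses.

## 4 Conditioning on a feedback loop

We first record a quantitative form of the fact that conditional independence is closed in total variation [12]. Throughout, $d_{TV}$ is the largest difference between the probabilities of an event.

**Lemma 4.1 (Stability).** *Let $P,Q$ be laws of $(S,T,Y)$, with $S\perp\!\!\!\perp T\mid Y$ under $Q$. For all measurable $f,g$ with values in $[0,1]$,*
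$$\mathbb E_P\big|\mathrm{Cov}_P(f(S),g(T)\mid Y)\big|\le6\,d_{TV}(P,Q).$$

The central case has two subsystems that communicate only through observed paths.

**Lemma 4.2 (Two subsystems).** *Let $U=(U^0,U^1,U^2)$ take values in a standard Borel space, with $U^1\perp\!\!\!\perp U^2\mid U^0$. Let*
$$F(z,u)=\big(F_1(z,u^0,u^1),\,F_2(z,u^0,u^2)\big)$$
*be measurable, and $\beta$-smoothing in $z$ for each $u$, where $\beta>1/2$. Then the solution of $X=F(X,U)$ satisfies $U^1\perp\!\!\!\perp U^2\mid(U^0,X)$.*

The proof compares two experiments. In the first, we observe the solution through independent noise. In the second, the same noise is injected into the loop, together with a short delay. The second experiment is a finite conversation, so it preserves independence. If the noise level grows quickly in time, the two experiments are close in total variation. The noise must have continuous paths and must also hide $\beta$-Hölder perturbations, which is where $\beta>1/2$ enters.

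**Theorem 4.3 (Soundness of d-separation).** *If $\beta>1/2$, then $\mathcal I_d(G)\subseteq\mathcal I_\beta(G)$ for every $G$.*

## 5 Feedback as a latent confounder

Our counterexamples are built from pulses. A *slot* is a closed interval $I\subseteq[0,1]$ of length $|I|>0$. Let $\varphi_I$ be the tent function supported on $I$, with value $1$ at its midpoint.

**Definition 5.1 (Schedule).** A *schedule of order $\beta$* on $G$ is a countable family of slots with disjoint interiors. Each slot $I$ has an *owner* $v\in\mathbf V$, and its *reading* is the value of the path of $v$ at the midpoint of $I$. It also has a *rule* $c_I$, a measurable function of $U_v$ and of the readings of earlier slots owned by parents of $v$. For some constant $L$, every rule is bounded by $L|I|^\beta$ and is $L|I|^\beta$-Lipschitz in the readings, for the supremum norm.

**Lemma 5.2 (Schedules are systems).** *The mechanisms $\Phi_v=\sum_{I\text{ owned by }v}c_I\varphi_I$ form a uniform system of order $\beta$. Their outputs vanish at $0$ and satisfy $[\Phi_v]_{\beta,1}\le4L$.*

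The next lemma is the main step. It shows that the two ends of an edge on a short cycle can share a bit that is hidden from an observer of all paths.

**Lemma 5.3 (Hidden bit).** *Let $a\to b$ lie on a directed cycle of length $k$, where $k\beta<1$, and let $\varepsilon>0$. There are a schedule of order $\beta$ on this cycle, with solution $X$, and variables $R,\hat R$ such that:*

1. *$R$ is a fair bit determined by $U_a$;*
2. *$\hat R\in[0,1]$ is a function of $U_b$ and of the readings of $X_a$, and is Lipschitz in the readings, uniformly in $U_b$;*
3. *the law of $(R,\hat R,X)$ is within $\varepsilon$ in total variation of the law of a triple $(R,R,X^\circ)$ with $X^\circ$ independent of $R$.*

To see the idea, consider $n$ copies of the weak static loop
$$x_i=\xi_i+w\rho\,y_i,\qquad y_i=\eta_i+\theta\rho\,x_i. \tag{3}$$
Node $a$ holds the bit $w$ and the noises $\xi_i$. Node $b$ holds the integer $\theta$ and the noises $\eta_i$. To first order in $\rho$, the law of the solutions depends only on $w+\theta$. Yet $b$ can recover $w$ once $n$ is large compared with $\rho^{-2}$.

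Once the solution of (3) has been published at a tiny amplitude, the nodes can pass it around the cycle and double the amplitude each time, without revealing anything new. Slots of length about $1/n$ allow a gain of about $n^{-\beta}$ per edge, and one round needs a total gain of about $\rho^2\approx1/n$. This gives the condition $k\beta<1$.

To publish the exact solution in the first place, $b$ must privately learn $w$ and the $\xi_i$. Their digits are sent by earlier copies of the same construction, which rely on still earlier copies. The copies accumulate at time $0$, so the conversation has no first message.

## 6 The threshold

Let $k(G)$ be the smallest integer $k\ge2$ such that every edge on a directed cycle lies on a directed cycle of length at most $k$. In particular, $k(G)=2$ when all feedback edges are reciprocated.

**Theorem 6.1 (Soundness and completeness).** *Let $G$ be a directed graph and $0<\beta\le1$.*

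1. *If $\beta>1/2$, then $\mathcal I_\beta(G)=\mathcal I_d(G)$.*
2. *If $\beta<1/k(G)$, then $\mathcal I_\beta(G)=\mathcal I_\sigma(G)$.*

*In each case, a single uniform system of order $\beta$ has exactly the stated independences. In particular, d-separation fails on graph (1) for every $\beta<1/2$.*

**Corollary 6.2 (Fractional equations).** *Theorem 6.1 also holds for the class of fractional systems (2), with $\alpha$ in place of $\beta$. The systems that attain exactly the stated independences can be chosen with $\zeta_v=0$ and uniformly bounded $b_v$.*

**Remark 2.** The counterexamples have path-dependent coefficients, with the same Lipschitz condition in the supremum norm as in [4]. They are specially constructed. The theorem says what the graph guarantees, and does not say that violations are typical.

## 7 Conclusion

We asked whether Lipschitz feedback without instantaneous effects always obeys d-separation. It does at every order above $1/2$, and it does not at any order below $1/2$. When the cycles are short, nothing beyond σ-separation can be guaranteed. The Markov assumption of discovery algorithms based on d-separation is therefore justified by how much the mechanisms smooth their inputs. Temporal order alone does not justify it.

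We do not settle the endpoint $\beta=1/2$. For a graph with $k(G)>2$, we also do not determine $\mathcal I_\beta(G)$ in the range $1/k(G)\le\beta\le1/2$. It would be interesting to know whether counterexamples exist with coefficients that depend only on the current state. Finally, feedback through stochastic integrals falls outside Definition 2.2, so our results do not decide the question for the full semimartingale class of [4].

## A Proofs

Besides the soundness of σ-separation, we use three known facts.

**(F1) Moralization** ([13]; for cyclic graphs, [21, 8]). Let $(\mathbf A,\mathbf B,\mathbf C)\in\mathcal I_d(G)$ and $\mathbf V'=\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf C)$. Then $\mathbf V'\setminus\mathbf C$ has a partition into $\mathbf S_1\supseteq\mathbf A$ and $\mathbf S_2\supseteq\mathbf B$ such that no family $\mathrm{Fa}(v)$, $v\in\mathbf V'$, meets both parts.

**(F2) Fractional derivatives** (Hardy and Littlewood; see [20, §§2, 13]). We have $I^aI^b=I^{a+b}$. Let $0<a<b\le1$, $f(0)=0$ and $[f]_{b,1}<\infty$. Then
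$$D^af(t)=\frac1{\Gamma(1-a)}\left(\frac{f(t)}{t^a}+a\int_0^t\frac{f(t)-f(s)}{(t-s)^{1+a}}\,ds\right),\qquad D^af(0)=0,$$
is continuous, and $I^aD^af=f$. The formula gives $\|D^af\|_t\le C_{a,b}[f]_{b,t}$.

**(F3) Entropy of a drift** (Föllmer's bound; see [14]). Let $W$ be a Brownian motion in $\mathbb R^n$, and let $h$ be continuous and adapted. The relative entropy of the law of $W+\int_0^\cdot h\,ds$ with respect to that of $W$ is at most $\frac12\mathbb E\int_0^1|h|_2^2\,ds$.

### A.1 Lemma 2.4

Choose an integer $N$ with $LN^{-\beta}\le1/4$. Fix $t$, put $t_l=lt/N$, and define
$$\|x\|_*=\max_{1\le l\le N}2^{-l}\|x\|_{t_l}.$$
Let $\Delta$ be the change of the output of $F$ when its input changes by $e$. Summing the increments of $\Delta$ over the grid gives
$$\|\Delta\|_{t_l}\le\tfrac14\sum_{i\le l}\|e\|_{t_i}\le\tfrac14\,2^{l+1}\|e\|_*.$$
Thus $\|\Delta\|_*\le\frac12\|e\|_*$. For $t=1$, the Banach fixed-point theorem gives the first claim. For any $t$, we get
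$$\|H(z)-H(z')\|_*\le\tfrac12\max\{\|H(z)-H(z')\|_*,\ \|z-z'\|_*\},$$
which gives the second claim with $L'=2^N$. ∎

### A.2 Lemma 4.1

For $\phi\in\{f,g,fg\}$, let $p_\phi(Y)$ and $q_\phi(Y)$ be its conditional means under $P$ and $Q$. Choose versions with values in $[0,1]$ and with $q_{fg}=q_fq_g$.

The variable $\mathrm{sign}(p_\phi-q_\phi)(\phi-q_\phi)$ lies in $[-1,1]$. Its mean is $0$ under $Q$ and $\mathbb E_P|p_\phi-q_\phi|$ under $P$. Hence $\mathbb E_P|p_\phi-q_\phi|\le2d_{TV}(P,Q)$. Finally,
$$|p_{fg}-p_fp_g|\le|p_{fg}-q_{fg}|+|p_f-q_f|+|p_g-q_g|.\qquad∎$$

### A.3 Lemma 4.2

Choose $\gamma\in(1/2,\beta)$ and $\kappa\in(1-\gamma,1/2)$. Constants $C$ depend only on these exponents and the number of paths. Let $L(u)$ be the best smoothing constant of $F(\cdot,u)$. It is measurable, being a supremum over a countable dense set of paths and times.

**Step 1: the noise.** Let $W$ be a Brownian motion with one coordinate per path, independent of $U$. For $\lambda\ge1$, define
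$$M(t)=\int_0^te^{\lambda(s-1)}\,dW(s),\qquad N=D^{1-\gamma}M.$$
The paths of $M$ are almost surely $\kappa$-Hölder. By (F2), $N$ is continuous and adapted, and $I^{1-\gamma}N=M$. Its blocks $N^1,N^2$, which correspond to $F_1,F_2$, are independent. We claim that
$$\mathbb E\|N\|_t^2\le C\lambda^{2\kappa-1}e^{2\lambda(t-1)}. \tag{4}$$

Indeed, $M$ has the law of $e^{-\lambda}\lambda^{-1/2}M^\circ(\lambda\,\cdot)$, where $M^\circ(r)=\int_0^re^s\,dW(s)$. The $\kappa$-Hölder seminorm of $M^\circ$ on $[l,l+1]$ is distributed as $e^l$ times its seminorm on $[0,1]$. The latter is square integrable by Kolmogorov's continuity theorem. Summing over $l\le\lambda t$ shows that $[M^\circ]_{\kappa,\lambda t}$ has $L^2$ norm at most $Ce^{\lambda t}$. Rescaling and (F2) give (4).

**Step 2: a finite conversation.** For an integer $m\ge1$, let $(\tau_mz)(t)=z(\max\{t-1/m,0\})$. By Lemma 2.4, for each path $n$ the equation
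$$z=F(\tau_mz,u)+n$$
has a unique solution $S_m(u,n)$, which is measurable in $(u,n)$. Put $\tilde Z=S_m(U,N)$.

Block $i$ of $\tilde Z(0)$ is a function of $(U^0,U^i,N^i)$. Block $i$ of $\tilde Z$ on $[0,(l+1)/m]$ is a function of these variables and of $\tilde Z$ on $[0,l/m]$. Initially, $(U^1,N^1)\perp\!\!\!\perp(U^2,N^2)\mid U^0$. Conditional independence is preserved when we also condition on a function of one side and of the current conditioning variables. After finitely many such steps,
$$U^1\perp\!\!\!\perp U^2\mid(U^0,\tilde Z). \tag{5}$$

**Step 3: comparison with a noisy observation.** Put $Z=X+N$ and $\Delta=F(X,U)-F(\tau_mZ,U)$. Then $Z=F(\tau_mZ,U)+N+\Delta$, so
$$Z=S_m(U,N+\Delta).$$

Condition on $U=u$, which makes $X$ deterministic. The process $\Delta$ is adapted, vanishes at $0$, and satisfies
$$[\Delta]_{\beta,t}\le L(u)\big(\|X-\tau_mX\|_1+\|N\|_t\big).$$
By (F2), $h=D^\gamma\Delta$ is continuous and adapted, and $|h(t)|$ obeys the same bound up to a factor $C$. Also,
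$$I^{1-\gamma}(N+\Delta)=M+\int_0^\cdot h\,ds.$$

The map $w\mapsto\int_0^\cdot e^{\lambda(s-1)}dw(s)$ is defined pathwise by integration by parts. It sends $W$ to $M$, and it sends $W+\int_0^\cdot e^{\lambda(1-s)}h\,ds$ to $M+\int_0^\cdot h\,ds$. The map $I^{1-\gamma}$ is continuous, and it is injective because $I^\gamma I^{1-\gamma}=I^1$. It therefore has a Borel inverse on its image. Now (F3), data processing and (4) give
$$\mathrm{KL}\big(\mathcal L(N+\Delta\mid U=u)\,\big\|\,\mathcal L(N)\big)\le CL(u)^2\big(e^{2\lambda}\|X-\tau_mX\|_1^2+\lambda^{2\kappa-1}\big).$$

Apply $S_m(u,\cdot)$ and Pinsker's inequality, and integrate over $u$. Since $X$ is continuous, dominated convergence yields
$$\limsup_{m\to\infty}d_{TV}\big(\mathcal L(U,Z),\mathcal L(U,\tilde Z)\big)\le\mathbb E\min\{1,CL(U)\lambda^{\kappa-1/2}\}=:\varepsilon_\lambda,$$
and $\varepsilon_\lambda\to0$ as $\lambda\to\infty$. The variable $Y_\lambda=(U^0,Z)$ does not depend on $m$. By (5) and Lemma 4.1, all $f,g$ with values in $[0,1]$ satisfy
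$$\mathbb E\big|\mathrm{Cov}(f(U^1),g(U^2)\mid Y_\lambda)\big|\le6\varepsilon_\lambda. \tag{6}$$

**Step 4: removing the noise.** Let $Y=(U^0,X)$, and give the space of $U^0$ a Polish topology. By (4), $Y_\lambda\to Y$ in probability. Let $\phi(U)$ be bounded and put $p(Y)=\mathbb E[\phi\mid Y]$. Since $N$ is independent of $U$, we have $\mathbb E[\phi\mid Y_\lambda]=\mathbb E[p(Y)\mid Y_\lambda]$. Hence, for every bounded continuous $q$,
$$\mathbb E\big|\mathbb E[\phi\mid Y_\lambda]-p(Y)\big|\le2\,\mathbb E|p(Y)-q(Y)|+2\,\mathbb E|q(Y)-q(Y_\lambda)|.$$
The second term tends to zero, and the first can be made arbitrarily small. So $\mathbb E[\phi\mid Y_\lambda]\to\mathbb E[\phi\mid Y]$ in $L^1$. Using this for $f$, $g$ and $fg$ in (6) gives $\mathrm{Cov}(f(U^1),g(U^2)\mid Y)=0$. ∎

### A.4 Theorem 4.3

Take a d-separated triple and the sets $\mathbf V',\mathbf S_1,\mathbf S_2$ of (F1). The equations of $\mathbf V'$ involve no other nodes. Assign each $v\in\mathbf V'$ to a side $i\in\{1,2\}$ with $\mathrm{Fa}(v)\subseteq\mathbf S_i\cup\mathbf C$. Let $U^i$ collect the noise variables of side $i$.

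List the strongly connected components of $\mathbf V'$ in a topological order. Let $Y_r$ collect the paths $X_c$, $c\in\mathbf C$, in the first $r$ components. We prove by induction on $r$ that:

- (a) $U^1\perp\!\!\!\perp U^2\mid Y_r$;
- (b) for each $v\in\mathbf S_i$ in the first $r$ components, $X_v$ is a measurable function of $(Y_r,U^i)$.

Both hold for $r=0$. Let $\mathbf K$ be component $r+1$, and substitute arbitrary paths $z$ for the nodes of $\mathbf K\cap\mathbf C$. By (b) and Lemma 2.4, the equations of $\mathbf K\cap\mathbf S_i$ have a unique solution $H_i(z,Y_r,U^i)$. It is measurable, and it is Lipschitz in $z$ for every $\|\cdot\|_t$, with a constant independent of $t$.

Insert $z$ and $H_i$ into the mechanisms of those nodes of $\mathbf K\cap\mathbf C$ that are on side $i$. This defines a map $F_i(z,Y_r,U^i)$ that is $\beta$-smoothing in $z$. By uniqueness, $X_{\mathbf K\cap\mathbf S_i}=H_i(X_{\mathbf K\cap\mathbf C},Y_r,U^i)$, which proves (b) for $r+1$. It also shows that $X_{\mathbf K\cap\mathbf C}$ is the fixed point of $(F_1,F_2)$. Lemma 4.2 with $U^0=Y_r$ proves (a) for $r+1$.

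After the last component, $U^1\perp\!\!\!\perp U^2\mid X_{\mathbf C}$. Moreover, $X_{\mathbf A}$ is a function of $(X_{\mathbf C},U^1)$ and $X_{\mathbf B}$ is a function of $(X_{\mathbf C},U^2)$. ∎

### A.5 Lemma 5.2

Let $f=\sum_Ie_I\varphi_I$ with $|e_I|\le K|I|^\beta$. If $r<s$ lie in one slot $I$, then
$$|f(s)-f(r)|\le|e_I|\min\{1,2(s-r)/|I|\}\le2K(s-r)^\beta.$$
Otherwise, each of $r,s$ is either a zero of $f$ or lies in a slot with an endpoint in $[r,s]$. Since $f$ vanishes at all endpoints, $|f(s)-f(r)|\le4K(s-r)^\beta$.

Taking $e_I=c_I$ gives the bound on the output. For the smoothing inequality at time $t$, let $e_I$ be the change of $c_I$ between inputs $x$ and $x'$. Only slots that start before $t$ matter, and for these we may take $K=L\|x-x'\|_t$. ∎

### A.6 Lemma 5.3

Write the cycle as $a\to b\to v_1\to\dots\to v_{k-2}\to a$. We call the nodes $v_h$ *relays*. Note that $\beta<1/2$.

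**Step 1: parameters.** Since $k\beta<1$, there is an integer $p\ge5$ with $2p-2>k\beta(2p+5)$. We use one *block* for each integer $j\ge J$, where $J$ is large enough in terms of $k,\beta,p,\varepsilon$. Block $j$ occupies $[1/(j+1),1/j]$, so blocks with larger indices come earlier. Its parameters, with the index $j$ suppressed, are
$$\rho=j^{-p},\qquad n=j^{2p+2},\qquad \ell=\frac1{knj(j+1)^2},\qquad g=\ell^\beta.$$

Divide the block into $kn(j+1)$ slots of length $\ell$, grouped into rounds $q=0,\dots,j$. In each round, the nodes $b,v_1,\dots,v_{k-2},a$ own $n$ consecutive slots each, in this order. The amplitudes of $a$ and $b$ in round $q$ are, respectively,
$$\lambda_q=2^{q-j}\ell,\qquad \mu_q=\frac{g\lambda_q}{2j^2\rho}.$$
Since $(4k)^{-1}j^{-2p-5}\le\ell\le j^{-2p-5}$, for large $J$ every block satisfies
$$2j^2\rho^2\le g^k,\qquad j^2\rho\le\tfrac1{16},\qquad 2j\lambda_q\le g,\qquad 2j\mu_q\le g,\qquad \mu_0\le2^{-j}g. \tag{7}$$

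**Step 2: noise and messages.** The noise $U_a$ consists of a fair bit $R$ and standard normal variables $\xi_{j,i}$, $1\le i\le n_j$. The noise $U_b$ consists of standard normal variables $\eta_{j,i}$ and of variables $\theta_j$ uniform on $\{1,\dots,j^2\}$. All of these are independent. A bar denotes clipping to $[-j,j]$.

For nonnegative integers $j,i,m$, let
$$\langle j,i,m\rangle=\binom{j+i+m+2}3+\binom{j+i+1}2+j.$$
This is the combinatorial number system, so the map is injective. For $j\ge1$, it satisfies $j<\langle j,i,m\rangle\le(j+i+m+2)^3$.

Block $j$ transmits a bit $w_j$. These bits are defined recursively, for $j\ge J$, as follows:

- $w_J=R$;
- $w_{\langle j,0,0\rangle}=w_j$;
- for $1\le i\le n_j$ and $m\ge1$, the bit $w_{\langle j,i,m\rangle}$ is the $m$-th binary digit of $(\bar\xi_{j,i}+j)/(2j)\in[0,1]$, where $1=0.11\ldots$;
- all remaining bits are $0$.

Each $w_j$ is a function of $R$ and of the variables $\xi_{j',i}$ with $j'<j$.

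**Step 3: decoding.** Let $\chi(z)=\min\{1,\max\{0,3z-1\}\}$. Let $r_1,\dots,r_n$ be the readings of the slots of $a$ in the last round of block $j$. Node $b$ estimates $w_j$ by
$$\hat w_j=\chi\Big(\frac1{n\rho\ell}\sum_{i=1}^n\bar\eta_{j,i}\,r_i\Big),$$
and it estimates $\xi_{j,i}$ by
$$\hat\xi_{j,i}=-j+2j\sum_{m\ge1}2^{-m}\hat w_{\langle j,i,m\rangle}\in[-j,j].$$

The Lipschitz constant of $\hat w_j$ in the readings is at most $3j/(\rho\ell)\le12k\,j^{3p+6}$. Therefore the constant of $\hat\xi_{j,i}$ is at most
$$24kj\sum_{m\ge1}2^{-m}(j+n_j+m+2)^{3(3p+6)}.$$
This is bounded by a polynomial in $j$ that depends only on $k$ and $p$. The same holds for the constant of $\hat w_{\langle j,0,0\rangle}$. Both $\hat\xi_{j,i}$ and $\hat w_{\langle j,0,0\rangle}$ use only blocks that precede block $j$ in time.

Set $\hat R=\hat w_J$. Then claims 1 and 2 hold.

**Step 4: rules.** Consider the $i$-th slot of each node in round $q$ of block $j$. Its rule is the expression below, clipped to $[-g,g]$.

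| Owner | Reading $r$ | Expression |
|---|---|---|
| $b$, for $q=0$ | as in Step 3 | $\mu_0\,\dfrac{\bar\eta_{j,i}+\theta_j\rho\,\hat\xi_{j,i}}{1-\hat w_{\langle j,0,0\rangle}\theta_j\rho^2}$ |
| $b$, for $q\ge1$ | slot $i$ of $a$ in round $q-1$ | $\mu_q\big(\eta_{j,i}+\theta_j\rho\,r/\lambda_{q-1}\big)$ |
| a relay | slot $i$ of its predecessor in round $q$ | $g\,r$ |
| $a$ | slot $i$ of its predecessor in round $q$ | $\lambda_q\big(\xi_{j,i}+w_j\rho\,r/(g^{k-2}\mu_q)\big)$ |

Every rule is $g$-Lipschitz in the readings:

- In the first row, the fraction is $1$-Lipschitz in $\hat\xi_{j,i}$ and $4j$-Lipschitz in $\hat w_{\langle j,0,0\rangle}$. By Step 3 and (7), the constant is at most $2^{-j}g$ times a fixed polynomial in $j$. This is at most $g$ for large $J$.
- In the second row, the constant is at most $\mu_qj^2\rho/\lambda_{q-1}=g$.
- In the third row, it is $g$.
- In the last row, it is at most $2j^2\rho^2/g^{k-1}\le g$, by (7).

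So we have a schedule of order $\beta$ with $L=1$. By Lemmas 5.2 and 2.4, it has a unique solution $X$.

**Step 5: identifying the solution.** Let $Z_j=(x_i,y_i)_{i\le n}$ solve (3) with the variables of block $j$. Thus
$$x_i=\frac{\xi_{j,i}+w_j\rho\,\eta_{j,i}}{1-w_j\theta_j\rho^2},\qquad y_i=\frac{\eta_{j,i}+\theta_j\rho\,\xi_{j,i}}{1-w_j\theta_j\rho^2}.$$
Define paths $X^*$ by their pulse heights. In slot $i$ of round $q$, the height is $\mu_qy_i$ for $b$, $g^h\mu_qy_i$ for $v_h$, and $\lambda_qx_i$ for $a$, each clipped to $[-g,g]$. Then $X^*$ is a function of $(Z_j)_{j\ge J}$ alone.

Let $E_j$ be the event that $|\xi_{j,i}|,|\eta_{j,i}|<j$ for all $i$, and
$$\Big|\frac1{n\rho}\sum_i\xi_{j,i}\eta_{j,i}\Big|\le\frac1{10},\qquad \Big|\frac1n\sum_i\eta_{j,i}^2-1\Big|\le\frac1{10}.$$
Since $n\rho^2=j^2$, the Gaussian tail bound and Chebyshev's inequality give
$$\mathbb P(E_j^c)\le4ne^{-j^2/2}+100j^{-2}+200/n.$$
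This is summable in $j$. Hence $E=\bigcap_{j\ge J}E_j$ has probability at least $1-\varepsilon/2$ for large $J$.

We check that $X^*$ solves the system on $E$. By (3) and (7), $|x_i|,|y_i|<2j$, so no height is clipped. On the paths $X^*$, the argument of $\chi$ in $\hat w_j$ is
$$\frac1{1-w_j\theta_j\rho^2}\Big(\frac1{n\rho}\sum_i\xi_{j,i}\eta_{j,i}+\frac{w_j}n\sum_i\eta_{j,i}^2\Big).$$
It is at most $0.1$ if $w_j=0$, and at least $0.8$ if $w_j=1$. Thus $\hat w_j=w_j$ for every $j$, and so $\hat\xi_{j,i}=\xi_{j,i}$ exactly.

The first row of the table therefore returns $\mu_0y_i$. By (3), the other rows also return the heights of $X^*$. Uniqueness now gives $X=X^*$ and $\hat R=R$ on $E$.

**Step 6: secrecy of one block.** For fixed $(w_j,\theta_j)=(w,\theta)$, the pairs $(x_i,y_i)$ are independent centered Gaussians. Denote their common law by $P_{w,\theta}$. By (3), its precision matrix is
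$$Q_{w,\theta}=T^\top T=\begin{pmatrix}1+\theta^2\rho^2&-(w+\theta)\rho\\-(w+\theta)\rho&1+w^2\rho^2\end{pmatrix},\qquad T=\begin{pmatrix}1&-w\rho\\-\theta\rho&1\end{pmatrix}.$$
By (7), its eigenvalues are at least $1/4$. For $\theta<j^2$,
$$Q_{0,\theta+1}-Q_{1,\theta}=\mathrm{diag}\big((2\theta+1)\rho^2,\,-\rho^2\big)$$
has norm at most $2j^2\rho^2$. So the eigenvalues $e_1,e_2$ of $Q_{1,\theta}^{-1/2}(Q_{0,\theta+1}-Q_{1,\theta})Q_{1,\theta}^{-1/2}$ satisfy $|e_l|\le8j^2\rho^2\le1/2$. Using $e-\log(1+e)\le e^2$ for $|e|\le1/2$, we obtain
$$\mathrm{KL}\big(P_{1,\theta}^{\otimes n}\,\big\|\,P_{0,\theta+1}^{\otimes n}\big)=\frac n2\sum_{l=1}^2\big(e_l-\log(1+e_l)\big)\le64\,nj^4\rho^4=64\,j^{6-2p}.$$
By Pinsker's inequality and $p\ge5$, these two laws are within $6j^{-2}$ in total variation.

Let $\nu_{j,w}=j^{-2}\sum_{\theta=1}^{j^2}P_{w,\theta}^{\otimes n}$. Pair the term $\theta$ of $\nu_{j,1}$ with the term $\theta+1$ of $\nu_{j,0}$. One term of weight $j^{-2}$ remains in each mixture. Hence
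$$d_{TV}(\nu_{j,1},\nu_{j,0})\le7j^{-2}. \tag{8}$$

**Step 7: secrecy of all blocks.** The variables $w_j,Z_J,\dots,Z_{j-1}$ are determined by $R$ and the noise of the blocks with index less than $j$. Given all of these, $Z_j$ has law $\nu_{j,w_j}$. By (8), its conditional law given $(R,Z_J,\dots,Z_{j-1})$ is within $7j^{-2}$ of $\nu_{j,0}$. Induction on $m$ gives
$$d_{TV}\Big(\mathcal L(R,Z_J,\dots,Z_m),\ \mathcal L(R)\otimes\bigotimes_{j=J}^m\nu_{j,0}\Big)\le\sum_{j\ge J}7j^{-2}.$$
The same bound holds for the infinite sequence, because every event can be approximated by cylinder events under both laws at once. For large $J$, the bound is at most $\varepsilon/2$.

Since $X^*$ is a function of $(Z_j)$, the law of $(R,R,X^*)$ is within $\varepsilon/2$ of that of a triple $(R,R,X^\circ)$ with $X^\circ$ independent of $R$. Together with Step 5, this proves claim 3. ∎

### A.7 Theorem 6.1

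Soundness follows from Theorem 4.3 in case 1, and from [6] in case 2. For completeness we follow the usual plan [9]: construct one dependence along each open path, and then take a product. Rescaling a schedule to a subinterval changes only its constant $L$. The same is true of appending finitely many slots with bounded Lipschitz rules.

**One dependence.** Let $\pi$ be a path with $m$ edges from $\mathbf A$ to $\mathbf B$ that is d-open given $\mathbf C$ in case 1, or σ-open in case 2. Call an edge of $\pi$ *covert* if its tail lies in $\mathbf C$. In case 1 there are no covert edges. In case 2, each covert edge lies within a strongly connected component, and hence on a directed cycle of length at most $k(G)<1/\beta$.

For each covert edge, run an independent copy of Lemma 5.3, with $\varepsilon<1/(24m)$, on its own subinterval of $[0,1/2]$. After time $1/2$, give each node of $\pi$ one slot, in an order compatible with the directions of the edges of $\pi$. The *inputs* of a node $v$ are:

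- the reading of the tail of each non-covert edge of $\pi$ that points to $v$, clipped to $[0,1]$;
- the hidden bit of each covert edge at $v$, which is $R$ at the tail and $\hat R$ at the head.

A node with no input writes a fresh fair bit. A node with one input copies it. A node with two inputs $s,t$ writes $|s-t|$, which for bits is $s\oplus t$.

Every node of $\pi$ in $\mathbf C$ has two inputs. Any other node with two inputs is a collider, so it has a directed path to $\mathbf C$. Copy its value along such a path, using new slots. This completes a schedule of order $\beta$.

The solution is a function of the fresh bits and of the triples $(R,\hat R,X)$ of the covert edges. Replace each triple by its ideal version $(R,R,X^\circ)$. This changes the law of the solution by at most $m\varepsilon$.

In the ideal law, cut $\pi$ at the nodes with two inputs. Each segment has exactly one source, either a fresh bit or a hidden bit, and this bit is copied along the segment. Call these independent fair bits $s_0,\dots,s_q$. The endpoints of $\pi$ write $s_0$ and $s_q$. The nodes with two inputs write the parities $s_{i-1}\oplus s_i$.

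The paths $X_{\mathbf C}$ determine all these parities. They are also a function of the parities and of the paths $X^\circ$, which are independent of the bits. So, given $X_{\mathbf C}$, the bit $s_0$ is fair and $s_0\oplus s_q$ is known. Hence
$$|\mathrm{Cov}(s_0,s_q\mid X_{\mathbf C})|=\tfrac14$$
in the ideal law. If the true solution satisfied $X_{\mathbf A}\perp\!\!\!\perp X_{\mathbf B}\mid X_{\mathbf C}$, Lemma 4.1 would give $1/4\le6m\varepsilon$, a contradiction.

**All dependences at once.** There are finitely many triples with an open path. Run their schedules on disjoint subintervals, with independent noise. Each $X_v$ is then equivalent to the tuple of its restrictions to these subintervals, and the systems on different subintervals are independent. A conditional independence in the combined system would therefore hold in each of them. So the combined system violates every independence that has an open path, and by soundness it satisfies all the others. ∎

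### A.8 Corollary 6.2

A fractional system of order $\alpha$ is a system of order $\alpha$, which gives soundness. For completeness, take the schedule of Section A.7, with $\beta=1$ in case 1 and with any $\beta\in(\alpha,1/k(G))$ in case 2.

If $\alpha<1$, define
$$b_v(t,x,u)=D^\alpha\big[\Phi_v(x,u)\big](t).$$
By Lemma 5.2 and (F2), $b_v$ is uniformly bounded and $I^\alpha b_v=\Phi_v$. By linearity of $D^\alpha$,
$$|b_v(t,x,u)-b_v(t,x',u)|\le C_{\alpha,\beta}\,[\Phi_v(x,u)-\Phi_v(x',u)]_{\beta,t}\le4LC_{\alpha,\beta}\|x-x'\|_t.$$

If $\alpha=1$, the schedule has finitely many slots. Let $b_v$ be the time derivative of $\Phi_v(x,u)$, set to zero at the endpoints and midpoints of the slots. It is bounded and Lipschitz in the same way.

In both cases, (2) with $\zeta_v=0$ is the same system as the schedule, so it has the same independences. ∎
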